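# Bounded consumer-resource designs with Gaussian noise have no sharp transition to typicality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui, Marsland and Mehta proposed that modest noise in consumer preferences drives a designed community through a transition to "typical" random behavior, and that this transition is of second order when resources can go extinct. Here we solve their two main models rigorously at steady state, for large and comparable numbers of species and resources. We allow Gaussian noise of any fixed positive strength, any nonnegative design with bounded row and column sums, and supplies and costs bounded away from zero and infinity. The noisy community is described by the designed community with added self-limitation and a random environment. Its interaction matrix has a spectral gap and its susceptibility stays bounded. Its macroscopic properties are Lipschitz in the noise strength, and real-analytic for repeated-block designs. The survivors obey the Marchenko–Pastur law if and only if the sum of squared designed preferences per species tends to zero. For regular designs in a uniform environment, this sum gives the exact order of the distance to typicality. Resource extinction does create a singularity, but at zero noise. For specialists in a uniform environment, arbitrarily weak noise makes the second moment of the abundances jump exactly when supply exceeds twice the maintenance cost.

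## I. Introduction

A gram of soil holds far more species than anyone can characterize one at a time. Since the work of May [1], theorists have responded by drawing the unknown interactions at random. Consumer-resource models [2] with random preferences now reproduce patterns seen in microbial experiments [3]. This success is puzzling, because real organisms specialize and engineered consortia are built to do so.

Cui, Marsland and Mehta [4] offered an explanation. They wrote the consumer preferences as a design plus noise, simulated three designs, and carried out a cavity calculation for one. They concluded that a community becomes *typical*, meaning macroscopically like a random one, once off-target consumption is comparable to designed consumption. With resource extinction they predicted a second-order transition with a divergent susceptibility. They also suggested that these models avoid the marginal phase of Lotka–Volterra systems [5].

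Deciding these questions requires a theory of designs whose rank grows with the community. Cavity and replica calculations mostly treat unstructured preferences [6–8], or structure made of finitely many groups or modes [9,10]. Rigorous results on equilibria, such as [11], concern unstructured random interactions and assume strong self-limitation of each species. The models of [4] have no such self-limitation.

In this paper we give such a theory for Gaussian noise, nonnegative designs with bounded row and column sums, and bounded positive environments. In this class we confirm that there is no marginal phase, and we show that the predicted divergence does not occur. We identify the quantity that decides typicality. We also find a condensation phenomenon for specialists at vanishing noise.

Our reduction uses Gordon's inequality [12], in the way developed for regression by Stojnic [13] and by Thrampoulidis, Oymak and Hassibi [14]. From work on the Lasso [15,16] we borrow the counting of nonzero coordinates through dual variables and the Hilbert-space view of self-consistency equations. Spectra at random optimizers have been studied in related statistical problems [17]. The main new estimate is that noise generates a self-limitation that is bounded below uniformly over designs.

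### A. Models

There are $S$ species with abundances $N_i$ and $M$ resources with abundances $R_\alpha$. As in [4], the model *with resource extinction* is

$$\dot N_i=N_i\big((\bar CR)_i-m_i\big),\qquad \dot R_\alpha=R_\alpha\big(K_\alpha-R_\alpha-(\bar C^TN)_\alpha\big),\tag{1}$$

and the model *without resource extinction* is

$$\dot N_i=N_i\big((\bar CR)_i-m_i\big),\qquad \dot R_\alpha=K_\alpha-R_\alpha-(\bar C^TN)_\alpha .\tag{2}$$

The consumer preferences are

$$\bar C=B+\sigma G/\sqrt M,$$

where $B$ is a deterministic design and $G$ has independent standard Gaussian entries. A nonnegative mean $\mu/M$ of the noise can be included in $B$.

We fix $L\ge1$ and call an ecosystem **admissible** if:

- $B$ has nonnegative entries, and its row and column sums are at most $L$;
- $S/M$, $\sigma$, every $K_\alpha$ and every $m_i$ lie in $[1/L,L]$.

The identity, circulant and block designs of [4] meet the first condition. No symmetry, sparsity or rank condition is imposed.

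We study the uninvadable steady state $(N,R)$, which is almost surely unique. Its growth deficits are

$$U=m-\bar CR,\qquad V=R-K+\bar C^TN .$$

Let $I$ and $J$ be the sets of surviving species and resources, of sizes $S^*$ and $M^*$. In model (2), $J$ contains all resources. The interaction matrix of the survivors and their mean susceptibility are

$$A=\bar C_{IJ}\bar C_{IJ}^T,\qquad \nu^*=\tfrac1M\operatorname{tr}A^{-1}.$$

The **five observables** are $S^*/M$, $M^*/M$, $\nu^*$, and the species averages $\langle N\rangle$ and $\langle N^2\rangle$.

We write $(x,y)=M^{-1}\sum_jx_jy_j$ and $|x|^2=(x,x)$. Positive constants $c,C$ depend only on $L$ unless we say otherwise. Limits are taken along arbitrary sequences of admissible ecosystems with $M\to\infty$, and random quantities converge in probability. "With high probability" means with probability tending to one.

## II. Results

### A. Noise acts as self-limitation

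The **effective ecosystem** keeps the design and discards the noise matrix:

$$\begin{aligned}\dot n_i&=n_i\big((Br)_i-m_i+ah_i-\epsilon n_i\big),\\ \dot r_\alpha&=r_\alpha\big(K_\alpha+bg_\alpha-(1+\delta)r_\alpha-(B^Tn)_\alpha\big).\end{aligned}\tag{3}$$

Here $h$ and $g$ are independent standard Gaussian vectors, and the prefactor $r_\alpha$ is dropped for model (2). Let $(n,r)$ be the uninvadable steady state, and let $u,v$ be the negatives of the two brackets there.

Let $B_*$ be the restriction of $B$ to the survivors of (3). Let $M\phi_N$ and $M\phi_R$ be the expected numbers of surviving species and resources. Define

$$\nu=-\frac1M\sum_i\mathbb E\frac{\partial n_i}{\partial m_i},\qquad \chi=\frac1M\sum_\alpha\mathbb E\frac{\partial r_\alpha}{\partial K_\alpha}.$$

The parameters $\theta=(a,b,\epsilon,\delta)$ are fixed by

$$a^2=\sigma^2\mathbb E|r|^2,\qquad b^2=\sigma^2\mathbb E|n|^2,\qquad \epsilon=\sigma^2\chi,\qquad\delta=\sigma^2\nu .\tag{4}$$

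**Theorem 1.** *The following hold for admissible ecosystems in either model.*

*(a) Equations (4) have exactly one solution in $(0,\infty)^4$, and it lies in $[c,C]^4$.*

*(b) For any functions $\Phi=\Phi_M$ that are 1-Lipschitz for $|\cdot|$,*

$$\Phi(N,V)-\mathbb E\Phi(n,v)\to0,\qquad \Phi(R,U)-\mathbb E\Phi(r,u)\to0 .$$

*The five observables differ by $o(1)$ from the deterministic values $\phi_N$, $\phi_R$, $\nu$, $\mathbb E\langle n\rangle$ and $\mathbb E\langle n^2\rangle$.*

*(c) For each $\lambda>0$, the transform $s=M^{-1}\operatorname{tr}(A+\lambda)^{-1}$ satisfies*

$$s=\frac1M\,\mathbb E_{g,h}\operatorname{tr}\Big(\epsilon+\lambda(1+\sigma^2s)+\frac{B_*B_*^T}{1+\sigma^2s}\Big)^{-1}+o(1).\tag{5}$$

The proof is in Appendices C–E. For $B=\mathbb 1$, system (3) splits into independent species-resource pairs. The resulting equations involve the joint probability that a species and its resource both survive. The cavity equations of [4] use the product of the two survival probabilities instead.

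### B. Absence of a marginal phase

Following [4], we measure sensitivity to perturbations by the smallest eigenvalue of $A$.

**Theorem 2.** *The following hold for admissible ecosystems in either model.*

*(a) With high probability,*

$$S-S^*\ge cM,\qquad M^*-S^*\ge cM,\qquad\lambda_{\min}(A)\ge c .$$

*(b) The deterministic values of the five observables are $C$-Lipschitz functions of $\sigma\in[1/L,L]$.*

*(c) Suppose that $(B,K,m)$ consists of a growing number of disjoint copies of one fixed finite ecosystem. Then the five observables converge, and their limits are real-analytic in $\sigma$ on $(0,\infty)$.*

Thus every admissible design loses a finite fraction of its species and leaves a finite fraction of niches empty. The empty niches keep $A$ away from singularity, so the susceptibility cannot diverge at a positive noise strength.

Part (c) covers the identity and block designs in a uniform environment. Second-order transitions were proposed in [4] for both designs. Their five observables have no singularity of any order at $\sigma>0$. The proof is in Appendices C and E.

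### C. Sensitivity and the distance to typicality

Typicality is decided by the number

$$\beta^2=\frac1M\sum_{i,\alpha}B_{i\alpha}^2 .$$

**Theorem 3.** *The following hold for admissible ecosystems in either model.*

*(a) There is a deterministic $D$ with $c\beta^2\le D\le C\beta^2$ such that*

$$\sigma^2\nu^*\,\frac{M^*-S^*}{M}=\frac{S^*}{M}-D+o(1).\tag{6}$$

*The eigenvalue distribution of $A$ approaches the Marchenko–Pastur law with ratio $S^*/M^*$ and mean $\sigma^2M^*/M$ if and only if $\beta\to0$.*

*(b) Suppose that $K_\alpha$ and $m_i$ do not depend on $\alpha$ and $i$. Suppose also that $B$ is regular, with all row sums equal to $\mu$ and all column sums equal to $\mu S/M$. Let $d$ be the largest difference between one of the five observables and its value in the random ecosystem with $B^0_{i\alpha}=\mu/M$. Then*

$$c\beta^2-o(1)\le d\le C\beta^2+o(1).$$

Unstructured ecosystems satisfy (6) with $D\to0$. At given noise and given numbers of survivors, they are therefore the most sensitive admissible ecosystems. A design with $\beta$ bounded below remains visible at every fixed noise strength.

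If each species divides its designed consumption $\mu$ evenly among $w$ resources, then $\beta^2$ is of order $\mu^2/w$. At fixed $\mu>0$, typicality is therefore equivalent to a diverging niche breadth $w$.

The steady-state equations are unchanged when $\bar C$ and $m$ are divided by $\sigma$ and $N$ is multiplied by $\sigma$. So if costs grow in proportion to $\sigma$, the rescaled distance in (b) has order $\beta^2/\sigma^2$ for all $\sigma\ge1$. The approach to typicality is then a power law with no threshold. Theorem 3 is proved in Appendix F.

### D. Effect of resource extinction

Take $S=M$, $B=\mathbb 1$, and uniform $K>m>0$. The designed state has $N_i=K-m$ and $R_\alpha=m$, and it is recovered as $\sigma\to0$ at fixed $M$. The other order of limits can give a different answer.

**Theorem 4.** *In this setting let $M\to\infty$ and then $\sigma\to0$. Without resource extinction, $\langle N^2\rangle\to(K-m)^2$. With resource extinction, the abundance distribution converges weakly to the point mass at $K-m$ and $\nu^*\to1$, but*

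$$\langle N^2\rangle\to q:=(K-m)^2+K\max(K-2m,0).$$

*Put $\gamma=(K-m)^2/(2q+2m^2)$. With resource extinction, the following also hold, with $o(1)$ referring to $\sigma\to0$.*

- *The limit of $(M^*-S^*)/M$ is $e^{-(\gamma+o(1))/\sigma^2}$.*
- *The limiting fraction of species that survive without their own resource is $e^{-(1/2+o(1))/\sigma^2}$.*
- *With high probability, $\lambda_{\min}(A)\le e^{-(\gamma+o(1))/\sigma^2}$.*

A few species can live on off-target consumption alone. They exhaust their own resource and grow until they have opened enough empty niches to limit themselves. When $K>2m$, these rare species carry a finite share of $\langle N^2\rangle$. For $K=1$ and $m=0.1$, the mean values used in [4], the second moment jumps from $0.81$ to $1.61$.

By Theorems 2 and 4, $A$ has eigenvalues that are bounded below at fixed noise but exponentially small in $1/\sigma^2$. This plausibly accounts for the apparent zero modes in the simulations of [4]. Theorem 4 is proved in Appendix G.

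## III. Discussion

Ecologists want to know when a structured community may be replaced by a random one. For admissible designs with Gaussian noise, the noise can always be traded for four scalars. The design disappears from the survivors' spectrum exactly when $\beta\to0$, and otherwise it leaves the measurable deficit $D$ in (6).

These results also bear on bottom-up engineering. At any fixed positive noise strength, the realized community has bounded sensitivity. Even so, a design that fills every niche can respond discontinuously to the first trace of noise.

Several questions remain open. We have treated only Gaussian noise and steady states. Positive noise with a diverging total mean lies outside our class, as does the regime of the saturated phase found in [6]. For general designs we exclude jumps and divergent susceptibilities, but not weaker singularities. We also do not determine the exact value of $\lambda_{\min}(A)$.

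## References

[1] R. M. May, Nature **238**, 413 (1972).

[2] R. MacArthur, Theor. Popul. Biol. **1**, 1 (1970).

[3] J. E. Goldford et al., Science **361**, 469 (2018).

[4] W. Cui, R. Marsland III and P. Mehta, *Diverse communities behave like typical random ecosystems*, arXiv:1904.02610.

[5] G. Biroli, G. Bunin and C. Cammarota, New J. Phys. **20**, 083051 (2018).

[6] M. Tikhonov and R. Monasson, Phys. Rev. Lett. **118**, 048103 (2017).

[7] M. Advani, G. Bunin and P. Mehta, J. Stat. Mech. 033406 (2018).

[8] J. Rowland-Chandler, A. Goyal and W. Shou, arXiv:2608.30966.

[9] M. Barbier, J.-F. Arnoldi, G. Bunin and M. Loreau, Proc. Natl. Acad. Sci. USA **115**, 2156 (2018).

[10] J. Giral Martínez, M. Barbier and S. De Monte, *Interplay of structured and random interactions in complex ecosystems dynamics*, preprint (2024).

[11] I. Akjouj, W. Hachem, M. Maïda and J. Najim, J. Math. Biol. **89**, 61 (2024).

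[12] Y. Gordon, Israel J. Math. **50**, 265 (1985).

[13] M. Stojnic, arXiv:1303.7291.

[14] C. Thrampoulidis, S. Oymak and B. Hassibi, arXiv:1408.4837; Proc. COLT (2015).

[15] L. Miolane and A. Montanari, Ann. Statist. **49**, 2313 (2021).

[16] M. Celentano, A. Montanari and Y. Wei, Ann. Statist. **51**, 2194 (2023).

[17] K. Asgari, A. Montanari and B. Saeed, arXiv:2502.01953.

[18] R. B. Dozier and J. W. Silverstein, J. Multivariate Anal. **98**, 678 (2007).

[19] M. Rudelson and R. Vershynin, Comm. Pure Appl. Math. **62**, 1707 (2009).

## Appendix A: Model setup

Write $|x|_p^p=M^{-1}\sum_j|x_j|^p$, and let $x_\pm$ denote positive and negative parts. For functions of $(g,h)$ put

$$[x,y]=\mathbb E(x,y),\qquad \|x\|_p^p=\mathbb E|x|_p^p,\qquad \|x\|=\|x\|_2 .$$

The Schur test gives $\|B\|_{\rm op}\le L$. Hence $\|\bar C\|_{\rm op}\le C$ with high probability.

Set $\Omega=\Omega^*=[0,\infty)$ in model (1). Set $\Omega=\mathbb R$ and $\Omega^*=\{0\}$ in model (2). Call a quadruple $(N,R,U,V)$ *complementary* if

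$$N_i,U_i\ge0,\qquad R_\alpha\in\Omega,\qquad V_\alpha\in\Omega^*,\qquad N_iU_i=R_\alpha V_\alpha=0 .$$

Any two complementary quadruples satisfy

$$(N-N',U-U')+(R-R',V-V')\le0.\tag{A1}$$

An uninvadable steady state is one whose quadruple is complementary. These are the optimality conditions for projecting $K$ onto the polyhedron $\{R\in\Omega^M:\bar CR\le m\}$, which contains $0$. So a steady state exists and $R$ is unique.

Almost surely every submatrix of $\bar C$ has full rank, and no overdetermined subsystem of $\bar CR=m$ is solvable. The rows with $U_i=0$ are therefore linearly independent on $J$. Hence $N$ is unique and $A$ is invertible.

We use three known results.

**Gaussian concentration.** A function of a standard Gaussian vector with Euclidean Lipschitz constant $\ell$ deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2\ell^2}$.

**Gordon's inequality [12,14].** Let $y\in\mathbb R^M$ and $x\in\mathbb R^S$ depend continuously on indices in compact sets $\mathcal Y$ and $\mathcal X$, respectively. Let $\psi$ be continuous on $\mathcal Y\times\mathcal X$. Then

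$$\mathbb P\Big(\min_{\mathcal Y}\max_{\mathcal X}\Big\{\frac{(x,Gy)}{\sqrt M}+\psi\Big\}\le t\Big)\le2\,\mathbb P\Big(\min_{\mathcal Y}\max_{\mathcal X}\big\{|y|(h,x)-|x|(g,y)+\psi\big\}\le t\Big).$$

By symmetry, the roles of $x$ and $y$ may be exchanged, and "$\min\max\le t$" may be replaced by "$\max\min\ge t$".

**Information-plus-noise law [18, Theorem 1.1].** Let $W$ be a deterministic $k\times l$ matrix with $k/l\to\rho>0$, and suppose that the eigenvalue distribution of $WW^T$ converges to $H$. Add independent $\mathcal N(0,\tau/l)$ entries to $W$, obtaining $W'$. Then the eigenvalue distribution of $W'W'^T$ converges almost surely to a deterministic law $F$. For $\lambda>0$, its transform $f=\int(t+\lambda)^{-1}dF(t)$ satisfies

$$f=\int\frac{dH(t)}{t/(1+\tau\rho f)+\lambda(1+\tau\rho f)+\tau(1-\rho)} .$$

The equation is stated in [18] off the real axis. We need it only for $\rho<1$, where it extends to the negative axis by continuity.

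**Lemma 1.** *With high probability, $|N|,|R|,|U|,|V|\le C$.*

*Proof.* Since $0$ is feasible, $|R-K|\le|K|$. Complementarity gives $(m,N)=(K-R,R)$, so $|N|_1\le C$. Coordinatewise we have $-\sigma G^TN/\sqrt M\le R+B^TN$. Therefore

$$\max_{y\in[-1,0]^M}(N,Gy)/\sqrt M\le C.$$

Apply Gordon's inequality with this maximum, minimizing over vectors $x$ with $|x|=1$ and $|x|_1\le\eta$. Choose $y=-\mathbf 1_{g>0}$ and use Hölder's inequality in the form

$$|(h,x)|\le|h|_4\,|x|_1^{1/2}\,|x|^{1/2}.$$

The comparison value is at least $|g_+|_1-|h|_4\sqrt\eta$. For a small constant $\eta$, this exceeds $1/4$ with high probability. Hence either $|N|\le|N|_1/\eta$ or $|N|/4\le C$. The bounds on $U$ and $V$ follow from the bound on $\|\bar C\|_{\rm op}$. ∎

## Appendix B: Sensitivity of the effective ecosystem

Fix $a,b,\epsilon>0$ and $\delta\ge0$, and put $\kappa=1+\delta$. Constants in this appendix may also depend on $\theta$, uniformly for $\theta$ in compact sets. The effective state $z=(n,r)$ is complementary with

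$$u=u_\theta(z):=m-ah+\epsilon n-Br,\qquad v=v_\theta(z):=\kappa r-K-bg+B^Tn .\tag{B1}$$

It is the unique saddle point of a strongly convex-concave quadratic function.

**Lipschitz bounds.** Suppose the source terms $(ah-m,\,K+bg)$ change by $(p,p')$. By (A1),

$$\epsilon|\Delta n|^2+\kappa|\Delta r|^2\le(p,\Delta n)+(p',\Delta r).\tag{B2}$$

So the state is Lipschitz in $(g,h)$, and $r_\alpha$ is nondecreasing in $g_\alpha$. Changes of $\theta$ or $B$ can be absorbed into the sources. In particular, the state is continuous in $\theta$ for the norm $\|\cdot\|$.

Let $\beta_i^2=\sum_\alpha B_{i\alpha}^2$. Species $i$ acts on the rest of the ecosystem only by lowering each supply by $n_iB_{i\alpha}$. Applying (B2) to the ecosystem without $i$ gives the following fact.

> (∗) $(Br)_i$ is a function of $n_i$ and of the Gaussian variables other than $h_i$. It is $\beta_i^2$-Lipschitz in $n_i$.

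The analogous statement holds for $(B^Tn)_\alpha$ as a function of $r_\alpha$, with constant $\epsilon^{-1}\sum_iB_{i\alpha}^2$.

By (∗) and (B1), the event $n_i+u_i\le\eta$ confines $h_i$ to an interval of length $C\eta$ determined by the other variables. The same argument applies to resources. Thus

$$\mathbb P(n_i+u_i\le\eta)\le C\eta,\qquad\mathbb P(|r_\alpha|+v_\alpha\le\eta)\le C\eta.\tag{B3}$$

**Linear response.** By (B3), the surviving sets are almost surely locally constant in the sources. Solving the linear equations on these sets, and using Gaussian integration by parts, gives

$$\nu=\frac{[h,n]}a=\frac\kappa M\,\mathbb E\operatorname{tr}(\epsilon\kappa+B_*B_*^T)^{-1},\qquad \chi=\frac{[g,r]}b=\frac\epsilon M\,\mathbb E\operatorname{tr}(\epsilon\kappa+B_*^TB_*)^{-1}.\tag{B4}$$

In particular $0\le\nu\le L/\epsilon$ and $0\le\chi\le1$. Define

$$D=\frac1M\,\mathbb E\operatorname{tr}\big[B_*B_*^T(\epsilon\kappa+B_*B_*^T)^{-1}\big].$$

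Then (B4) reads $\epsilon\nu=\phi_N-D$ and $\kappa\chi=\phi_R-D$. At a solution of (4) we have $\epsilon\nu=\delta\chi$, and therefore

$$\chi=\phi_R-\phi_N,\qquad\sigma^2\chi\nu=\phi_N-D.\tag{B5}$$

The derivative $\partial u_i/\partial h_i$ equals $-a$ when species $i$ is extinct, and $0$ otherwise. Hence

$$\phi_N=S/M+[h,u]/a.\tag{B6}$$

**Envelopes.** Because $B\ge0$, the following hold coordinatewise:

$$r\le\bar r:=(K+bg)_+,\qquad n\le\bar n:=(B\bar r+ah)_+/\epsilon,\qquad r_-\le bg_-+B^Tn .\tag{B7}$$

So every coordinate of $n$ and $r$ has a bounded fourth moment. Also $(B\bar r)_i$ has bounded mean and is independent of $h_i$. Hence

$$\mathbb P(n_i=0)\ge c.\tag{B8}$$

## Appendix C: Solution of the self-consistency equations

### 1. Existence and uniform bounds

**Lemma 2.** *Equations (4) have a solution in $[c,C]^4$. It satisfies $[m,n]=[K-r,r]\ge c$ and $\phi_N\ge c$.*

*Proof.* For small $\omega>0$ and large $\Lambda$, consider the equations

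$$a^2=\omega^2+\min(\sigma^2\|r\|^2,\Lambda),\qquad b^2=\omega^2+\min(\sigma^2\|n\|^2,\Lambda),$$

$$\epsilon=\omega+\sigma^2\chi,\qquad\delta=\sigma^2\nu .$$

By (B4), they define a continuous map of a compact box into itself. Brouwer's theorem gives a solution.

The relation $[u,n]+[v,r]=0$ reads

$$\kappa\|r\|^2+\epsilon\|n\|^2+[m,n]=[K,r]+a^2\nu+b^2\chi .\tag{C1}$$

At our solution it implies

$$\|r\|^2+\omega\|n\|^2+[m,n]\le[K,r]+C\omega .$$

So the caps are inactive once $\Lambda$ is large, depending on $\omega$. Since $\omega\le a$ and $\sigma\|r\|\le a$, we also get $a\le C$ and $\|n\|_1\le Ca$. We now bound the remaining quantities independently of $\omega$.

*Step 1: bounds on $a$, $b$ and $\delta$.* Hölder's inequality gives

$$\delta a=\sigma^2[h,n]\le C\|n\|_1^{1/2}\|n\|^{1/2}\le C\sqrt{ab}.$$

Since $v\ge0$, we have $(K+bg)_+\le\kappa r_++B^Tn$. Averaging gives

$$c(1+b)\le\kappa\|r\|+L\|n\|_1 .\tag{C2}$$

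The right side is at most $Ca+C\sqrt{ab}$. Hence $1+b\le Ca$. This gives $a\ge c$, $b\le C$ and $\delta\le C$.

*Step 2: $b\ge c$.* From $u\ge0$ and (B7),

$$(ah-m)_+\le\epsilon n+B(bg_-+B^Tn).$$

The left side has norm at least $c$. The right side has norm at most $Cb$, because $\epsilon\le1+\sigma^2$. Thus $b\ge c$, and for small $\omega$ also $\|n\|,\|r\|\ge c$.

*Step 3: $\epsilon\ge c$.* Choose $0\le t\le C$ such that

$$(L-bt)/\kappa\le-2\|r\|-2 .$$

Suppose $g_\alpha\le-t$. Since $B^Tn\ge0$, we then have $r_\alpha=0$ in model (1) and $r_\alpha\le-2\|r\|-2$ in model (2).

Replace $g_\alpha$ by an independent copy $g'_\alpha$, and let $r'_\alpha$ be the resulting abundance. By monotonicity,

$$\mathbb E\,g_\alpha r_\alpha=\tfrac12\mathbb E(g_\alpha-g'_\alpha)(r_\alpha-r'_\alpha)\ge\mathbb E\big[r_\alpha-r'_\alpha;\ g_\alpha\ge-t,\ g'_\alpha\le-t-1\big].$$

Average over $\alpha$. In model (2) the result is at least $\mathbb P(g_1\le-t-1)$. In model (1) it equals this probability times $\|r\|_1$. There $\|r\|_1\ge c$, because $\|r\|\ge c$ and $\|r\|_4\le\|\bar r\|_4\le C$. In both cases $\chi\ge c$, and so $\epsilon\ge c$.

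*Step 4: conclusion.* Now (B7) gives $\|n\|_4\le C$. Together with $\|n\|\ge c$, this yields $\|n\|_1\ge c$ and $\phi_N\ge c$. By (B4), $\nu\ge c\phi_N\ge c$.

Let $\omega\to0$ along a convergent subsequence. The limit solves (4), and (C1) becomes $[m,n]=[K-r,r]$. ∎

### 2. Stability

For a square-integrable pair $z=(n,r)$ with nonzero components, define

$$\Theta(z)=\sigma\Big(\|r\|,\ \|n\|,\ \frac{[g,r]}{\|n\|},\ \frac{[h,n]}{\|r\|}\Big),\qquad \mathsf u(z)=u_{\Theta(z)}(z),\qquad\mathsf v(z)=v_{\Theta(z)}(z).$$

Equations (4) say that $\theta=\Theta(z)$ for the effective state $z$ at $\theta$.

**Lemma 3.** *Let $(z,u,v)$ be the solution of Lemma 2. Let $(z',u',v')$ be square-integrable and almost surely complementary, with $\Theta(z')\in[1/L',L']^4$. Put*

$$\zeta=\|u'-\mathsf u(z')\|+\|v'-\mathsf v(z')\|.$$

*Then $\|z-z'\|+\|u-u'\|+\|v-v'\|\le C(L,L')\,\zeta$.*

*Proof.* Write $\hat n=n/\|n\|$ and $\hat r=r/\|r\|$. In the following expansion the terms containing $B$ cancel:

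$$\begin{aligned}&[\mathsf u(z)-\mathsf u(z'),n-n']+[\mathsf v(z)-\mathsf v(z'),r-r']\\&\quad=\|r-r'\|^2+\tfrac\sigma2\big([h,n]\|r'\|+[h,n']\|r\|\big)\|\hat r-\hat r'\|^2\\&\qquad+\tfrac\sigma2\big([g,r]\|n'\|+[g,r']\|n\|\big)\|\hat n-\hat n'\|^2 .\end{aligned}$$

By (A1), the left side is at most $\zeta\|z-z'\|$. Therefore

$$\|r-r'\|^2+\|\hat n-\hat n'\|^2\le C\zeta\|z-z'\|.$$

It remains to control the length of $n'$. We have

$$[\mathsf u(z'),n']+[\mathsf v(z'),r']=[m,n']-[K-r',r'].$$

The left side is $O(\zeta)$ by complementarity. Comparing with Lemma 2 gives $|[m,n-n']|\le C(\|r-r'\|+\zeta)$. Since $[m,\hat n]\ge c$,

$$\big|\,\|n\|-\|n'\|\,\big|\le C\big(\|r-r'\|+\|\hat n-\hat n'\|+\zeta\big).$$

Altogether $\|z-z'\|\le C\sqrt{\zeta\|z-z'\|}+C\zeta$, so $\|z-z'\|\le C\zeta$. The bounds for $u$ and $v$ follow from (B1). ∎

*Proof of Theorem 1(a).* Any second solution has $\zeta=0$. So Lemmas 2 and 3 give the claim. ∎

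*Proof of Theorem 2(b).* Viewed at noise strength $\sigma$, the solution for $\sigma'$ has $\zeta\le C|\sigma-\sigma'|$. The five deterministic values are Lipschitz functions of $(z,u,\sigma)$, by $\theta=\Theta(z)$, (B5) and (B6). Apply Lemma 3. ∎

*Proof of Theorem 2(c), given Theorem 1(b).* For repeated blocks, equations (4) and the five deterministic values are those of a single block. So we may work at a fixed finite size.

Use $(n-u,\,r-v)$ as coordinates. On each orthant, (B1) expresses $(h,g)$ as an invertible affine function of these coordinates, with coefficients analytic in $\theta$. Each expectation that we need is thus a finite sum of integrals over fixed orthants. Each integrand is a polynomial times a nondegenerate Gaussian density, with analytic parameters. These expectations are therefore analytic in $\theta$.

Let $z(\theta')$ be the effective state at $\theta'$, and put $F(\theta',\sigma)=\theta'-\Theta(z(\theta'))$. Near the solution $\theta$, this state has $\zeta\le C|F(\theta',\sigma)|$, where $|\cdot|$ now denotes the norm on $\mathbb R^4$. Lemma 3 gives

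$$|\theta'-\theta|\le C|F(\theta',\sigma)|.$$

So the Jacobian of $F$ in $\theta'$ is invertible at $\theta$. The analytic implicit function theorem and uniqueness complete the proof. ∎

## Appendix D: Correspondence between the noisy and effective ecosystems

From now on $\theta$ solves (4). Define

$$\mathcal L(y,x)=\tfrac12|y-K|^2+(x,\bar Cy-m),$$

$$\mathcal A(y,x)=\tfrac12|y-K|^2+(x,By-m)+\sigma|y|(h,x)-\sigma|x|(g,y),$$

and put $E_0=\tfrac12\|r-K\|^2$. Gradients are taken for the inner product $(\cdot,\cdot)$.

By (B2) and Gaussian concentration, Lipschitz functions of the effective state lie within $o(1)$ of their means. By polarization, so do its inner products with $g$, $h$ and $K$. Using $\theta=\Theta(z)$, we obtain

$$\nabla_x\mathcal A(r,n)=-u+o(1),\qquad\nabla_y\mathcal A(r,n)=v+o(1),\qquad\mathcal A(r,n)=E_0+o(1).$$

Moreover, $|n|$, $|r|$, $(h,n)$ and $(K-r,r)$ are at least $c$ with high probability. In particular, $\mathcal A$ has bounded second derivatives in $x$ on a fixed ball around $n$, and in $y$ on a fixed ball around $r$.

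All variables below have norm at most a large constant, chosen to accommodate these balls and Lemma 1. Fix a small $\eta>0$.

### 1. Resources

For $y\in\Omega^M$ and $w\ge0$, set

$$P(y,w)=\max_x\{\mathcal A(y,x)+(w,x)\},$$

with no sign constraint on $x$. The function $\mathcal A(\cdot,n)$ is 1-strongly convex, and $(v,y-r)\ge0$. Hence

$$P(y,w)\ge\mathcal A(y,n)+(w,n)\ge E_0+\tfrac12|y-r|^2-o(1).\tag{D1}$$

Suppose that $P(y,w)\le E_0+\eta$. Then $|y-r|\le C\sqrt\eta$, and $x=n$ attains the maximum up to $2\eta$. The gradient $\nabla_x\mathcal A(y,n)+w$ must therefore have norm at most $C\sqrt\eta$. Since $\nabla_x\mathcal A(y,n)$ is Lipschitz in $y$,

$$P(y,w)\le E_0+\eta\ \Longrightarrow\ |y-r|+|w-u|\le C\sqrt\eta .\tag{D2}$$

### 2. Species

For $x\ge0$ and $w\in(\Omega^*)^M$, set

$$Q(x,w)=\min_y\{\mathcal A(y,x)-(w,y)\},$$

with no sign constraint on $y$. Taking $y=r$ gives

$$Q(x,w)\le E_0-(u,x)-(w,r)-\epsilon\big(|x||n|-(x,n)\big)+o(1).\tag{D3}$$

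All three subtracted terms are nonnegative.

Suppose that $Q(x,w)\ge E_0-\eta$, and put $t=|x|/|n|$. Then $|x-tn|\le C\sqrt\eta$ and $0\le(w,r)\le2\eta$. Also $y=r$ attains the minimum up to $2\eta$. The gradient argument now gives

$$w=\nabla_y\mathcal A(r,tn)+O(\sqrt\eta)=tv+(t-1)(K-r)+O(\sqrt\eta).$$

Take the inner product with $r$. Since $(v,r)=0$ and $(K-r,r)\ge c$, we get $|t-1|\le C\sqrt\eta$. Thus

$$Q(x,w)\ge E_0-\eta\ \Longrightarrow\ |x-n|+|w-v|\le C\sqrt\eta .\tag{D4}$$

### 3. Comparison

Define $P_G$ and $Q_G$ like $P$ and $Q$, with $\mathcal L$ in place of $\mathcal A$. The true steady state satisfies

$$P_G(R,U)=Q_G(N,V)=\tfrac12|R-K|^2 .$$

Apply Gordon's inequality to $\min P_G$ and to $\max Q_G$. By (D1) and (D3), this common value is $E_0+o(1)$.

Now minimize $P_G$ only over the deterministic compact set where

$$|\Phi(y,w)-\mathbb E\Phi(r,u)|\ge C'\sqrt\eta .$$

For a large constant $C'$, (D2) and concentration show that $P>E_0+\eta$ throughout this set with high probability. By Gordon's inequality, the same holds for $P_G$. So $(R,U)$ lies outside the set with high probability.

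The same argument with (D4) treats $(N,V)$. Letting $\eta\to0$ proves the first assertion of Theorem 1(b). The claims for $\langle N\rangle$ and $\langle N^2\rangle$ follow.

### 4. Surviving sets

Let $\psi(t)=\min(1,(2-t/\eta)_+)$. Complementarity gives

$$1-\psi(N_i)\le\mathbf 1_{i\in I}\le\psi(U_i).$$

The averages of both bounds are Lipschitz observables of the kinds just treated. By (B3), their effective expectations differ by at most $C\eta$. Hence

$$S^*/M=\phi_N+o(1),\qquad|\mathbf 1_I-\psi(U)|_1\le C\eta+o(1).$$

In model (1), the same argument gives $M^*/M=\phi_R+o(1)$, and shows that $1-\psi(R)$ approximates $\mathbf 1_J$ in the same sense. In model (2), $J$ is the full set.

For diagonal matrices $\Pi_1,\Pi_2$ with entries in $[0,1]$, the quantity $M^{-1}\operatorname{tr}(\Pi_1B\Pi_2B^T)^k$ is Lipschitz in the diagonals for $|\cdot|_1$, with a constant depending only on $k$ and $L$. Insert the approximate indicators, which are Lipschitz functions of $(R,U)$, and then let $\eta\to0$. For every fixed $k\ge0$ we obtain

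$$\tfrac1M\operatorname{tr}(B_{IJ}B_{IJ}^T)^k-\tfrac1M\mathbb E\operatorname{tr}(B_*B_*^T)^k\to0.\tag{D5}$$

## Appendix E: Spectrum of the interaction matrix

*Proof of Theorem 2(a).* The first two inequalities follow from Appendix D, (B8), (B5) and $\chi\ge c$.

For the third we use a standard net argument; compare [16,19]. Fix sets $I',J'$ with $\#J'\ge\#I'+cM$, and a Euclidean unit vector $x$. The vector $\bar C_{I'J'}^Tx$ is Gaussian with covariance $(\sigma^2/M)\mathbb 1$. Bounding its density shows that its Euclidean norm is at most $t$ with probability at most $(Ct)^{\#J'}$.

The unit sphere has an $\eta$-net with at most $(3/\eta)^{\#I'}$ points. Hence

$$\mathbb P\big(s_{\min}(\bar C_{I'J'})\le\eta,\ \|\bar C\|_{\rm op}\le C\big)\le(3/\eta)^{\#I'}(C\eta)^{\#J'}\le C^M\eta^{cM}.$$

For a small constant $\eta$, this survives a union bound over all $2^{S+M}$ pairs of sets. Therefore $\lambda_{\min}(A)\ge\eta^2$ with high probability. ∎

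*Proof of Theorem 1(c).* For fixed $I',J'$, consider

$$M^{-1}\operatorname{tr}(\bar C_{I'J'}\bar C_{I'J'}^T+\lambda)^{-1}.$$

The vector of singular values is 1-Lipschitz for the Frobenius norm. So this function of $G$ has Lipschitz constant $C_\lambda/M$, and a fixed deviation from its mean has probability $e^{-\Omega(M^2)}$. By a union bound, it is within $o(1)$ of its mean for all pairs of sets simultaneously.

For pairs with $\#I'\ge cM$ and $\#J'-\#I'\ge cM$, the mean satisfies the information-plus-noise equation up to a uniform $o(1)$. Otherwise we could extract a violating sequence along which the dimension ratios, $\sigma$ and the spectrum of $B_{I'J'}$ converge, contradicting [18].

We may therefore use the equation for the random pair $(I,J)$, with

$$\rho=S^*/M^*,\qquad\tau=\sigma^2M^*/M,\qquad f=Ms/S^* .$$

Then $\tau\rho f=\sigma^2s$, and $\tau(1-\rho)=\epsilon+o(1)$ by (B5). By (D5) and polynomial approximation, we may replace the spectrum of $B_{IJ}$ by the mean spectrum of $B_*$. This gives (5). ∎

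*End of the proof of Theorem 1(b).* The spectral gap gives $|s-\nu^*|\le C\lambda$. Letting $\lambda\to0$ in (5) shows that $s=\nu^*$ solves

$$\frac{s}{1+\sigma^2s}=\frac1M\,\mathbb E\operatorname{tr}\big(\epsilon(1+\sigma^2s)+B_*B_*^T\big)^{-1}$$

up to $o(1)$. By (B4), $s=\nu$ solves it exactly. The left side has slope at least $c$ on the relevant bounded interval, and the right side decreases. Hence $\nu^*-\nu\to0$. ∎

## Appendix F: Distance to typicality

*Proof of Theorem 3(a).* Equation (6) follows from (B5) and Theorem 1(b). Since $\|B_*\|_{\rm op}\le L$, the number $D$ lies between constant multiples of

$$\frac1M\sum_{i,\alpha}B_{i\alpha}^2\,\mathbb P(i\text{ and }\alpha\text{ both survive in (3)}).$$

We show that each probability is at least $c$.

In model (1), species $i$ survives on the event $L<ah_i<L+1$, which has probability at least $c$. If $r_\alpha=0$, then $bg_\alpha\le(B^T\bar n')_\alpha$, where $\bar n'$ is the envelope in (B7) computed with $\bar r_\alpha$ replaced by $0$. This bound is independent of $g_\alpha$ and has bounded conditional mean on the event. So $bg_\alpha$ exceeds it with conditional probability at least $c$.

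In model (2), all resources survive. If $n_i=0$, then

$$ah_i\le L+\big(B(bg_-+B^T\bar n'')\big)_i,$$

where $\bar n''$ is $\bar n$ with its $i$th entry set to $0$. The right side is independent of $h_i$ and has bounded mean. So $ah_i$ exceeds it with probability at least $c$.

Thus $c\beta^2\le D\le C\beta^2$.

If $\beta\to0$, then $B_*$ can be replaced by zero in (5). The resulting equation has a unique positive solution, which is the Marchenko–Pastur transform. The spectra lie in a fixed compact interval, so the distributions converge.

Conversely, suppose the spectrum approaches the Marchenko–Pastur law. The gap lets us integrate the function $1/t$, which gives

$$\nu^*=\frac{S^*}{\sigma^2(M^*-S^*)}+o(1).$$

By (6), $D\to0$, and so $\beta\to0$. ∎

*Proof of Theorem 3(b).* Equation (6) expresses $D$, up to $o(1)$, as a Lipschitz function of the observables. We have $D\ge c\beta^2$ for $B$, and $D\le C/M$ for $B^0$. This proves the lower bound.

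The observables are bounded, so for the upper bound we may assume that $\beta$ is small. Let $\theta$ and $z=(n,r)$ be the solution for $B$.

*Step 1: the designed field is nearly constant.* Let $z^0$ be the effective state for $B^0$ at the same $\theta$. Its resource coordinates are exchangeable, and so are its species coordinates. Every row and column of $B-B^0$ sums to zero. Hence

$$\|(B-B^0)r^0\|+\|(B-B^0)^Tn^0\|\le C\beta .$$

By (B2), $\|z-z^0\|\le C\beta$. By concentration, each entry of $B^0r$ has variance at most $C\mu^2/M\le C\beta^2$. Put $\xi=Br-\mu[1,r]\mathbf 1$. Then

$$\|\xi\|\le C\beta,\qquad\sum_i\mathbb E\xi_i=0,$$

where the equality uses the constant column sums.

*Step 2: its fluctuations matter only at second order.* We have

$$\epsilon n_i=(ah_i-m+\mu[1,r]+\xi_i)_+ .$$

Define $\tilde n_i$ by omitting $\xi_i$. Let $\xi_i^0$ be the average of $\xi_i$ over $h_i$. By (∗) and (B2),

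$$|\xi_i-\xi_i^0|\le C\beta_i^2(1+|h_i|).$$

So replacing $\xi_i$ by $\xi_i^0$ changes each of $\mathbb En_i$, $\mathbb En_i^2$ and $\mathbb Eh_in_i$ by at most $C\beta_i^2$.

Now average over $h_i$. Each of the three quantities becomes the expectation of a function of $\xi_i^0$ with bounded second derivative, and this function is the same for every $i$. Its linear Taylor term vanishes when we sum over $i$. Hence $[1,n]$, $\|n\|^2$ and $[h,n]$ are within $C\beta^2$ of their values for $\tilde n$.

Define $\tilde r$ in the same way, replacing $(B^Tn)_\alpha$ by $\mu[1,n]$. The same estimates hold for $[1,r]$, $\|r\|^2$ and $[g,r]$.

*Step 3: stability.* By Step 2, $\Theta(\tilde z)$ is within $C\beta^2$ of $\theta$. The coordinates of $\tilde z$ are independent, so their empirical means fluctuate by $O(M^{-1/2})$. Therefore $\tilde z$, with its own growth deficits, meets the hypotheses of Lemma 3 for the design $B^0$, with

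$$\zeta\le C\beta^2+CM^{-1/2}.$$

It follows that $\chi$, $\nu$, $\mathbb E\langle n\rangle$ and $\mathbb E\langle n^2\rangle$ differ between the two designs by at most $C\beta^2+o(1)$. By (B5) and $D\le C\beta^2$, the same holds for $\phi_N$ and $\phi_R$. Theorem 1(b) completes the proof. ∎

## Appendix G: Specialists at weak noise

We prove Theorem 4. By Theorem 1, the limit $M\to\infty$ is described by a single species-resource pair. Put

$$X=m-ah,\qquad Y=K+bg.$$

Constants here depend only on $K$ and $m$. The identity $m\,\mathbb En=\mathbb E(K-r)r$ gives $\|r\|\le K$ and $\mathbb En\le K\|r\|/m$. Hence $a\le\sigma K$. Also $\epsilon\le\sigma^2$.

### 1. Without resource extinction

Here $n=(Y-\kappa X)_+/(1+\epsilon\kappa)$ and $\nu\le\kappa$. So $\delta\le\sigma^2(1+\delta)$, and $\delta\to0$. Moreover,

$$\|n\|^2\le(K-\kappa m)^2+\kappa^2a^2+\sigma^2\|n\|^2 .$$

Thus $\|n\|$ stays bounded, $b\to0$, and $\|n\|^2\to(K-m)^2$.

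### 2. With resource extinction

Two events matter.

- The species survives alone when $X<0$ and $X+\epsilon Y<0$. Then $n=-X/\epsilon$. Call this probability $p_N$.
- The resource survives alone when $0<Y<\kappa X$. Call this probability $p_R$.

When both survive, $n=(Y-\kappa X)/(1+\epsilon\kappa)$ and $n\le Y$. By (B5),

$$\epsilon=\sigma^2(p_R-p_N),\qquad\|n\|^2=\mathbb E[n^2;\text{both survive}]+Z,$$

where

$$Z=\epsilon^{-2}\,\mathbb E[X^2;\text{species survives alone}].$$

*Step 1: all four parameters vanish.* Hölder's inequality gives

$$\delta\|r\|=\sigma[h,n]\le C\sqrt{\sigma b}.$$

So (C2) yields $c(1+b)\le C\|r\|+C\sqrt{\sigma b}$. For small $\sigma$ this implies $b\le C$ and $\|r\|\ge c$. Consequently $\delta\to0$.

Suppose that $b\to b_0>0$ along a subsequence. Then $p_R\to\mathbb P(0<K+b_0g<m)>0$, while $p_N$ and $\mathbb EX_-^2$ are at most $e^{-c/\sigma^2}$. Hence $\epsilon$ has order $\sigma^2$, and $Z\to0$. So $\|n\|$ is bounded and $b=\sigma\|n\|\to0$, a contradiction.

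Therefore $b\to0$, and $(n,r)\to(K-m,m)$ almost surely. Dominated convergence gives

$$\|r\|\to m,\qquad a\sim\sigma m,\qquad\|n\|^2=(K-m)^2+Z+o(1).$$

*Step 2: exponential rates.* The event that the species survives alone is contained in $\{X<0\}$. For any fixed $\eta>0$ and small $\sigma$, it contains $\{X<-\eta,\ |Y|\le2K\}$. Gaussian tail estimates therefore give

$$\sigma^2\log p_N\to-\tfrac12,\qquad\sigma^2\log(\epsilon^2Z)\to-\tfrac12 .$$

Pass to a subsequence along which $\|n\|^2\to q'\in[(K-m)^2,\infty]$, and set

$$\gamma'=\frac{(K-m)^2}{2(q'+m^2)}<\frac12 .$$

The variable $Y-\kappa X$ is Gaussian with mean $K-m+o(1)$ and variance $\sigma^2(\|n\|^2+\kappa^2\|r\|^2)$, which tends to zero. Given $Y-\kappa X=t\in[-m/2,0]$, the conditional mean of $Y$ is at least $t+\kappa m>0$. Hence

$$\tfrac12\,\mathbb P(-m/2\le Y-\kappa X<0)\le p_R\le\mathbb P(Y-\kappa X<0).$$

It follows that $\sigma^2\log p_R\to-\gamma'$. Since $\gamma'<1/2$, we have $p_N/p_R\to0$. Therefore

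$$\sigma^2\log\epsilon\to-\gamma',\qquad\sigma^2\log Z\to2\gamma'-\tfrac12 .$$

*Step 3: the limit.* If $\gamma'>1/4$, then $Z\to\infty$. This forces $q'=\infty$ and $\gamma'=0$, a contradiction. So $\gamma'\le1/4$, which means

$$q'\ge2(K-m)^2-m^2 .$$

If this inequality is strict, then $Z\to0$ and $q'=(K-m)^2$. In every case,

$$q'=\max\big\{(K-m)^2,\ 2(K-m)^2-m^2\big\}=q .$$

The limit is the same for all subsequences, and $\gamma'=\gamma$. This gives the limit of $\langle N^2\rangle$ and the rate for $\chi=p_R-p_N$. By (B4),

$$\nu=\mathbb P(\text{both survive})\,\frac{\kappa}{1+\epsilon\kappa}+\frac{p_N}{\epsilon}\to1 .$$

*Step 4: small eigenvalues.* Fix $\sigma$, and let $O=I\setminus J$ be the set of survivors whose own resource is extinct. We have $\#O=S^*-\operatorname{tr}B_{IJ}B_{IJ}^T$. So (D5) gives $\#O/M\to p_N>0$.

For fixed sets $I,J$ of these sizes, the rows of $\bar C_{IJ}$ indexed by $O$ are pure noise. Consider their squared Euclidean distances from the span of the remaining rows. The sum of these is $\sigma^2/M$ times a chi-squared variable with $\#O\,(\#J-\#I+\#O)$ degrees of freedom.

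A fixed relative deviation of this variable has probability $e^{-\Omega(M^2)}$. A union bound therefore covers the actual surviving sets, and the average squared distance is

$$\sigma^2(\chi+p_N)+o(1)=\sigma^2p_R+o(1).$$

Each of these squared distances is at least $\lambda_{\min}(A)$. Hence, with high probability,

$$\lambda_{\min}(A)\le2\sigma^2p_R=e^{-(\gamma+o(1))/\sigma^2}.\qquad∎$$
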